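\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Qin}{Q_{\mathrm{in}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Clearance Bound for First-Order Hold Funnels near Curved Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clearance of a funnel is the distance that its nominal trajectory must keep from an obstacle. Convex synthesis methods interpolate the matrix of an ellipsoidal funnel linearly on $N$ subintervals and certify invariance by linear matrix inequalities (LMIs). This paper determines how much a better certificate, controller, or grid can reduce the clearance as $N\to\infty$, under bounded states and inputs. Suppose that the distance to the obstacle has relative degree $r\ge2$, and that the prescribed funnel entry extends in the direction in which the obstacle normal turns. We prove that every such funnel that is invariant for the linearized dynamics needs a clearance of order at least $N^{-r/(2r-1)}$, for any grid and any linear feedback. The bound covers the semidefinite program of Kim and A\c{c}\i kme\c{s}e for nonlinear systems. For linear disturbance-free dynamics that admit a strictly feasible funnel of zero clearance, we find the exact leading constant. Their simplest LMI test attains it, so no refined copositivity condition can improve it. For the same class, interpolation in a moving frame reaches every positive clearance with a fixed $N$. We evaluate the constant for a class of single-input systems and, on uniform grids, for the linearized unicycle.
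\end{abstract}

\end{frontmatter}

\section{Introduction}

A funnel is a time-varying set that surrounds a nominal trajectory, together with a feedback law that keeps the state inside it. Planners use funnels to certify that a maneuver respects obstacles and input limits \cite{majumdar,reynolds}. A path that bends around an obstacle calls for a funnel that is long in the direction of travel and thin in the direction of the obstacle. We call the half-width in the latter direction the \emph{clearance}.

The condition for invariance is a differential inequality, so it must be discretized in time. The work in \cite{tobenkin} gives exact sum-of-squares certificates for piecewise polynomial Lyapunov functions. It also gives a cheaper sampled variant, used in \cite{majumdar,jaffar}, and notes that its analysis yields no computable sampling density. The method in \cite{kim2023} likewise imposes its differential linear matrix inequality (DLMI) only at nodes. Kim and A\c{c}\i kme\c{s}e \cite{KA} obtain invariance at all times from a semidefinite program (SDP). They interpolate the ellipsoid matrix by a first-order hold (FOH) and offer two copositivity conditions for the resulting DLMI. The more elaborate one lowers the cost by about $1.4\%$ and $0.3\%$ in their two experiments. Their theorem proves soundness, but does not measure the distance to the best funnel.

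Piecewise linear matrices are also standard for other DLMIs \cite{allerhand,goncalves}. For strict dwell-time conditions, they lose nothing once the grid is fine enough \cite{xiang}. Positivity of a matrix polynomial on an interval can be tested more sharply than through its coefficients \cite{harris}, and exactly through sums of squares \cite{aylward}. These results concern either the certificate or convergence for one fixed problem. To our knowledge, no earlier work gives a lower bound on the number of nodes that a thin rotating funnel needs.

Our analysis borrows several classical ideas. The mechanism resembles the numerical diffusion that limits monotone schemes for conservation laws to order $1/2$ \cite{tang}. The constant comes from the linear-quadratic regulator of an integrator chain and its Butterworth poles \cite{KS}. We use the time-varying normal form of \cite{ilchmann}. Moving coordinates are the usual remedy for the wrapping effect in interval analysis \cite{moore}, and transverse coordinates appear in Lyapunov certificates in \cite{manchester}.

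This paper studies the least clearance $\delta_N$ of an invariant FOH funnel with $N$ subintervals, a prescribed entry, and bounded states and inputs. Let the distance to the obstacle have relative degree $r\ge2$. The main contribution is the law
\[
\lim_{N\to\infty}N\delta_N^{\,2-1/r}=\kappa_r\Lambda,\qquad
\kappa_r\coloneqq\frac{(2r-1)^{1-1/(2r)}}{2r\sin(\pi/2r)},
\]
for linear disturbance-free systems that admit a strictly feasible funnel of zero clearance (Theorem~\ref{thm:main}). The number $\Lambda$ is positive when the entry extends in the direction in which the obstacle normal turns. The lower bound also applies to the SDP of \cite{KA} with nonlinearities and disturbances, and the upper bound is attained by the simpler of its two tests. Informally, a hold with step $h$ increases the squared clearance at a rate of order $h$, while a bounded input needs a time of order $\delta^{1/r}$ to respond. Balancing the two gives $\delta^2\approx h\delta^{1/r}$. For the same linear systems, a change of frame removes the limit altogether (Theorem~\ref{thm:frame}).

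\subsection{Notation}

We abbreviate positive (semi)definite as PD (PSD), and write $\He(X)=X+X^\top$. Stacked vectors are written $(x,y)$, and $e_i$ is the $i$th unit vector. Norms are Euclidean or spectral, and smooth means $C^\infty$. Constants in $O(\cdot)$ may depend on the problem data and on objects fixed before a limit is taken. They never depend on the time, the node, $N$, or $\delta$. An infimum over the empty set is $+\infty$.

\section{Clearance of funnel}

\subsection{Linearized system and constraints}

Let $\eta\in\mathbb{R}^n$ and $\xi\in\mathbb{R}^m$ be the deviations of the state and input from the nominal trajectory. Consider
\begin{equation}
\dot\eta=A(t)\eta+B(t)\xi,\qquad t\in[0,T],\label{eq:sys}
\end{equation}
with smooth $A$ and $B$. The obstacle is described by its linearization $c(t)^\top\eta\le\delta$, with a smooth normal $c$. Define $c_1=c$ and $c_{i+1}=\dot c_i+A^\top c_i$.

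\begin{assum}\label{as:rel}
There is an integer $r\ge2$ such that, for all $t$, $B^\top c_i=0$ for $i<r$ and $g\coloneqq B^\top c_r\neq0$.
\end{assum}

This assumption is in force throughout. Put $\ell_i=(c_i,0)\in\mathbb{R}^{n+m}$ for $i\le r$ and $\ell_{r+1}=(c_{r+1},g)$. Then $\ell_i^\top(\eta,\xi)$ is the derivative of $c^\top\eta$ of order $i-1$.

The other constraints are finitely many inequalities $\|\Gamma_j(t)^\top(\eta,\xi)\|\le1$. The matrices $\Gamma_j$ are continuous and $\sum_j\Gamma_j\Gamma_j^\top\succ0$, so states and inputs are bounded. This form covers the maximal funnel size in \cite{KA}. It also covers the polytopic constraints there, when the input polytope is bounded and the nominal trajectory satisfies them strictly. For a PSD matrix of order $n+m$, we write
\begin{gather*}
\Sigma=\begin{bmatrix}Q&Y^\top\\Y&W\end{bmatrix},\qquad
\chi_t(\Sigma)=\max_j\lambda_{\max}\bigl(\Gamma_j(t)^\top\Sigma\,\Gamma_j(t)\bigr),\\
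\cA_t(\Sigma)=\He\bigl(A(t)Q+B(t)Y\bigr).
\end{gather*}
The function $\chi_t$ is convex and monotone, and $\chi_t(\Sigma)\le2$ implies $\Sigma=O(1)$. Finally, a matrix $\Qin\succeq0$ specifies the ellipsoid that the funnel entry must contain.

\begin{exam}\label{ex:uni}
Let the unicycle of \cite[Example~1]{KA} circle a round obstacle with speed $v_0>0$ and turn rate $\omega>0$. Put $d=(\cos\omega t,\sin\omega t,0)$ and $c=(-\sin\omega t,\cos\omega t,0)$. The linearization is $A=v_0\,c\,e_3^\top$ and $B=[\,d\ \ e_3\,]$. We obtain $c_2=-\omega d+v_0e_3$, $g=(-\omega,v_0)$, and $c_3=-\omega^2c$, so $r=2$.
\end{exam}

\subsection{First-order hold funnels}

A \emph{funnel} consists of ellipsoids $\{\eta\mid\eta^\top Q(t)^{-1}\eta\le1\}$, with $Q\succ0$ Lipschitz, and a feedback $\xi=K(t)\eta$, with $K$ bounded and measurable. Its matrix $\Sigma(t)$ has $Y=KQ$ and $W=KQK^\top$. It is \emph{invariant} if a closed-loop solution that is inside at some time remains inside afterwards. If $\Psi$ is a fundamental matrix of $A+BK$, this says that $\Psi^{-1}Q\Psi^{-\top}$ is nondecreasing. Hence invariance is equivalent to the DLMI
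\begin{equation}
S\coloneqq\dot Q-\cA_t(\Sigma)\succeq0\quad\text{for almost every }t.\label{eq:dlmi}
\end{equation}
We call $S$ the \emph{slack}. An invariant funnel is \emph{admissible} if $Q(0)\succeq\Qin$ and $\chi_t(\Sigma)\le1$ almost everywhere. The \emph{clearance} of a funnel is $\max_t(c^\top Qc)^{1/2}$.

An \emph{FOH funnel} has $Q$ affine on each subinterval of a grid $0=t_0<\dots<t_N=T$. We put $h_k=t_{k+1}-t_k$, $Q_k=Q(t_k)$, and so on. Let $\delta_N$ be the infimum of the clearance over all admissible FOH funnels with $N$ subintervals. Let $\delta_N^{\mathrm u}$ be the same infimum on the uniform grid. Neither quantity refers to a certificate or to a parameterization of $K$.

The method of \cite{KA} is more restrictive, because it also interpolates $Y$, $A$, and $B$. Let $\tilde A$ and $\tilde B$ be the interpolants, and let $\beta=O(\max_kh_k^2)$ be the largest value of $\|A-\tilde A\|$ and $\|B-\tilde B\|$. Let $E$ be the diagonal $0$--$1$ matrix that selects the nonconstant rows of $[A\ B]$. For the system \eqref{eq:sys} and one constant multiplier $\lambda>0$, a Schur complement reduces the test of \cite[Lemma~4]{KA} to
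\begin{equation}
S_{ij}^k\succeq2\lambda\beta^2E+\lambda^{-1}Z_{ij}^\top Z_{ij},\qquad i,j\in\{k,k+1\},\quad 0\le k<N,\label{eq:lmi}
\end{equation}
where
\begin{gather*}
S_{ij}^k=\frac{Q_{k+1}-Q_k}{h_k}-\frac12\He(A_iQ_j+B_iY_j+A_jQ_i+B_jY_i),\\
Z_{ij}=\frac12\begin{bmatrix}Q_i+Q_j\\Y_i+Y_j\end{bmatrix}.
\end{gather*}
These conditions imply \eqref{eq:dlmi}. Indeed, averaging them with the products of the interpolation weights gives
\[
\dot Q-\He(\tilde AQ+\tilde BY)\succeq2\lambda\beta^2E+\lambda^{-1}(Q^2+Y^\top Y),
\]
and the right side dominates $\He((A-\tilde A)Q+(B-\tilde B)Y)$.

\begin{rem}\label{rem:nonlinear}
For a nonlinear system, the uncertain model of \cite{KA} contains \eqref{eq:sys}, as the case of zero disturbance and zero nonlinear remainder. The DLMI of \cite[Lemma~3]{KA}, with valid bounds on the interpolation error, makes $\eta^\top Q^{-1}\eta$ nonincreasing along those solutions. It therefore implies \eqref{eq:dlmi}. Thus our lower bounds apply to that method for all Lipschitz constants, disturbances, and multipliers, and for both copositivity conditions.
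\end{rem}

\subsection{Flat funnels}

The limit $\delta\to0$ leads to degenerate ellipsoids. A \emph{flat funnel} is a measurable PSD function $\Sigma$ such that $\chi_t(\Sigma)\le1$ almost everywhere, $Qc=0$, and
\[
R(t)\coloneqq Q(t)-\Qin-\int_0^t\cA_s(\Sigma(s))\,ds
\]
is PSD and nondecreasing. Its slack is the PSD matrix measure $dR$. The block $W$ may exceed what $Q$ and $Y$ require, and the surplus represents input held in reserve. Define
\begin{equation}
\nu=\dot c^\top Q\dot c,\qquad V=\ell_{r+1}^\top\Sigma\,\ell_{r+1},\qquad f_\Sigma=\nu\,V^{-1/(2r)},\label{eq:f}
\end{equation}
with $f_\Sigma=0$ if $\nu=0$, and $f_\Sigma=\infty$ if $\nu>0=V$. Taking infima over flat funnels, put
\[
\Lambda=\inf_\Sigma\int_0^Tf_\Sigma\,dt,\qquad\Lambda^{\mathrm u}=T\inf_\Sigma\,\esssup_tf_\Sigma .
\]
Flat funnels, and invariant funnels with $Q(0)\succeq\Qin$ and $\chi_t\le2$, satisfy
\begin{equation}
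Q(t)\succeq\Qin-O(t)I,\qquad Q(t')\succeq Q(t)-O(t'-t)I\quad(t'\ge t).\label{eq:slow}
\end{equation}
Since also $V=O(1)$, it follows that
\begin{equation}
\dot c(0)^\top\Qin\,\dot c(0)>0\quad\Longrightarrow\quad\Lambda^{\mathrm u}\ge\Lambda>0.\label{eq:pos}
\end{equation}
The next assumption is needed only for the upper bounds.

\begin{assum}\label{as:slater}
Some flat funnel satisfies $\esssup_t\chi_t(\Sigma)<1$.
\end{assum}

We now introduce \emph{normal coordinates}. Let $y_i=c_i^\top\eta$ for $i\le r$, and $v=y_{r+1}=\ell_{r+1}^\top(\eta,\xi)$. The vector $y=(y_1,\dots,y_r)$ obeys a controllable integrator chain whose input $v$ can be assigned freely. It can thus take any value at any given time, so $c_1,\dots,c_r$ are linearly independent. Complete them smoothly to coordinates $(y,z)=\Phi(t)\eta$. Complete $g^\top\xi$ smoothly to input coordinates $(g^\top\xi,\zeta)$. Then
\begin{equation}
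\dot y=Jy+e_rv,\qquad\dot z=A_{zy}y+A_{zz}z+B_{zv}v+B_{z\zeta}\zeta,\label{eq:normal}
\end{equation}
where $J$ is the upper shift matrix and the other coefficients are smooth. The matrices $\Sigma$, $\Qin$, and $S$ transform by congruence, and $\Phi S\Phi^\top$ is the slack for \eqref{eq:normal}. Subscripts $y,z,v,\zeta$ denote blocks of the transformed matrices.

\begin{lemma}\label{lem:pattern}
For a flat funnel, the $y$-rows of $\Sigma$ and the block $\Sigma_{vz}$ vanish almost everywhere, and the $y$-rows of $\Qin$ vanish. For any $\Sigma$ with this zero pattern, the slack vanishes outside the block
\[
S_{zz}=\dot\Sigma_{zz}-\He(A_{zz}\Sigma_{zz}+B_{z\zeta}\Sigma_{\zeta z}).
\]
\end{lemma}

\begin{proof}
The row $y_1$ vanishes because $c^\top Qc=0$ and $\Sigma\succeq0$. Suppose that the row $y_i$ vanishes for some $i\le r$. By \eqref{eq:normal}, we have $S_{y_ix}=-\Sigma_{y_{i+1}x}$ as distributions on $(0,T)$, for every state coordinate $x$. The choice $x=y_i$ gives $S_{y_iy_i}=0$. Since the slack is PSD, its whole row $y_i$ vanishes, and so $\Sigma_{y_{i+1}x}=0$ for every $x$. If $i<r$, the choice $x=y_{i+1}$ shows that the row $y_{i+1}$ vanishes. If $i=r$, we get $\Sigma_{vz}=0$. The claim on $\Qin$ follows from \eqref{eq:slow} as $t\to0$. The last claim is read off from \eqref{eq:normal}.
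\end{proof}

\subsection{Chain of integrators}

For a symmetric matrix $H$ of order $r+1$, define a matrix of order $r$ by
\[
\cD(H)_{ij}=-H_{i+1,j}-H_{i,j+1}.
\]
This is the slack of the chain $\dot y=Jy+e_rv$ when the $(y,v)$-block of $\Sigma$ is constant and equal to $H$. Let $p_r=1/\sin(\pi/2r)$.

\begin{lemma}\label{lem:chain}
(a) For every $\theta>0$ there is $P_\theta\succ0$ with $(P_\theta)_{11}=\theta p_r$ such that
\[
\tr(P_\theta\cD(H))\le H_{11}+\theta^{2r}H_{r+1,r+1}\quad\text{for all }H\succeq0.
\]
(b) For every $\kappa>\kappa_r$ there is $H\succ0$ with $H_{11}=H_{r+1,r+1}=1$ and $\cD(H)\succ\kappa^{-1}e_1e_1^\top$.
\end{lemma}

\begin{proof}
We use the following standard facts \cite[Chapter~3]{KS}. The minimum of $\int_0^\infty(y_1^2+v^2)\,dt$ for the chain is $y(0)^\top Py(0)$, where $P\succ0$ solves
\[
J^\top P+PJ-qq^\top+e_1e_1^\top=0,\qquad q=Pe_r.
\]
The optimal closed loop has characteristic polynomial $s^r+q_rs^{r-1}+\dots+q_1$. Its roots $s_j$ are the stable roots of $1+(-s^2)^r$. Hence $q_1=1$ and
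\[
q_2=-\sum_js_j^{-1}=\sum_{j=1}^r\sin\frac{(2j-1)\pi}{2r}=p_r.
\]
The $(1,2)$ entry of the Riccati equation now gives $P_{11}=q_1q_2=p_r$.

(a) Let $D_\theta=\diag(1,\theta,\dots,\theta^{r-1})$ and $P_\theta=\theta D_\theta PD_\theta$. Since $\theta D_\theta J=JD_\theta$,
\[
2y^\top P_\theta(Jy+e_rv)+y_1^2+\theta^{2r}v^2=(q^\top D_\theta y+\theta^rv)^2\ge0.
\]
This is the claim for $H=(y,v)(y,v)^\top$. Every PSD matrix is a sum of such terms.

(b) Let $H^{(i)}=\int_0^\infty(y,v)(y,v)^\top dt$ along the optimal solution from $e_i$. Integrating $\frac{d}{dt}yy^\top$ gives $\cD(H^{(i)})=e_ie_i^\top$. Replacing $y_1(t)$ by $y_1(\theta t)$ preserves the initial state $e_1$. So $\theta^{-1}H^{(1)}_{11}+\theta^{2r-1}H^{(1)}_{r+1,r+1}$ is minimal at $\theta=1$, where it equals $p_r$. Therefore
\[
H^{(1)}_{11}=\frac{(2r-1)p_r}{2r},\qquad H^{(1)}_{r+1,r+1}=\frac{p_r}{2r}.
\]
The quantity $\psi(H)=H_{11}^{1-1/(2r)}H_{r+1,r+1}^{1/(2r)}$ thus equals $\kappa_r$ at $H^{(1)}$. Add to $H^{(1)}$ a small multiple of $\sum_iH^{(i)}$, and then a much smaller multiple of $I$. The result $H$ satisfies $H\succ0$, $\cD(H)\succ e_1e_1^\top$, and $\psi(H)<\kappa$.

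Finally, replace $H_{ij}$ by $b^{i+j-2}H_{ij}/H_{11}$, where $b^{2r}=H_{11}/H_{r+1,r+1}$. This makes the first and last diagonal entries equal to one. It replaces $\cD(H)$ by $D_b\cD(H)D_b/\psi(H)\succ\kappa^{-1}e_1e_1^\top$.
\end{proof}

\section{Lower bound on clearance}

\subsection{Diffusion caused by the hold}

Consider an invariant FOH funnel with clearance $\delta\le1$ and $\chi_t(\Sigma)\le2$ almost everywhere. Put
\[
\tau=\delta^{1/r},\qquad\varepsilon=\delta^2/\tau=\delta^{2-1/r}.
\]
Let $\Sigma_{k+1}$ be a limit point of $\Sigma(t)$ as $t\uparrow t_{k+1}$, taken outside the null set on which \eqref{eq:dlmi} or the essential bound on $\chi_t$ fails. It has upper left block $Q_{k+1}$ and obeys the same bound on $\chi$. Since $\dot Q$ is constant on the subinterval,
\begin{equation}
Q_k\preceq Q_{k+1}-h_k\cA_{t_{k+1}}(\Sigma_{k+1}).\label{eq:back}
\end{equation}
Let $\nu_k$ and $V_k$ be given by \eqref{eq:f} at $(t_k,\Sigma_k)$. With $\hat\ell_i=\tau^{i-r-1}\ell_i$, define
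\[
M_k=\bigl[\hat\ell_i(t_k)^\top\Sigma_k\,\hat\ell_j(t_k)\bigr]_{i,j\le r+1}\succeq0.
\]
Then $(M_k)_{11}\le1$ and $(M_k)_{r+1,r+1}=V_k$. The leading $r\times r$ block $X_k$ of $M_k$ depends only on $Q_k$, so it is also defined for $k=0$.

\begin{lemma}\label{lem:step}
Suppose that $h_k\le\tau$ and $t_{k+1}\le T-\tau$. Then $X_k$ and $M_{k+1}$ are $O(1)$, and
\begin{equation}
\tau(X_k-X_{k+1})+\frac{h_k^2}{\varepsilon}\bigl(\nu_{k+1}e_1e_1^\top+O(\tau)\bigr)\preceq h_k\cD(M_{k+1}).\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Start a closed-loop solution at any point of the ellipsoid at a time $t\le T-\tau$. On $[t,t+\tau]$ it satisfies $|y_1|\le\tau^r$ and $y_1^{(r)}=O(1)$. The Taylor polynomial of $y_1$ of degree $r-1$ at $t$ is therefore $O(\tau^r)$ on that interval. By equivalence of norms on polynomials, $\tau^{i-1}y_i(t)=O(\tau^r)$ for $i\le r$. Maximizing over the ellipsoid gives $(c_i^\top Qc_i)^{1/2}=O(\tau^{r+1-i})$. Together with $V_{k+1}=O(1)$, this proves the first claim.

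Write $h=h_k$, $\Sigma=\Sigma_{k+1}$, $F=[A_{k+1}\ B_{k+1}]$, and $\Pi=[I\ 0]$. Completing the square in \eqref{eq:back} gives
\begin{equation}
Q_k+h^2F\Sigma F^\top\preceq(\Pi-hF)\Sigma(\Pi-hF)^\top.\label{eq:square}
\end{equation}
Apply the congruence defined by the $r$ vectors $\hat c_i=\tau^{i-1}\delta^{-1}c_i(t_k)$. The term $Q_k$ becomes $X_k$. Below, $\ell_i$ and $\dot c$ are evaluated at $t_{k+1}$.

We have $F^\top c(t_k)=\ell_2-(\dot c,0)+O(h)$. Also $\ell_2^\top\Sigma\ell_2=O(\tau^2)$, because $r\ge2$. For $i\ge2$, the vector $\hat c_i$ is $O(\tau/\delta)$. So the second term of \eqref{eq:square} becomes
\[
\frac{h^2}{\delta^2}\bigl(\nu_{k+1}e_1e_1^\top+O(\tau)\bigr).
\]
For the right side, Taylor expansion of $c_i$ at $t_{k+1}$ gives
\[
(\Pi-hF)^\top\hat c_i=\hat\ell_i-\frac h\tau\hat\ell_{i+1}+O(h^2/\delta).
\]
Since $\Sigma$ and $M_{k+1}$ are bounded and $h\le\tau$, the right side becomes
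\[
X_{k+1}+\frac h\tau\cD(M_{k+1})+O\Bigl(\frac{h^2}{\tau^2}+\frac{h^2}{\delta}+\frac{h^4}{\delta^2}\Bigr).
\]
The remainder is $(h^2/\delta^2)\,O(\tau^{2r-2}+\delta+h^2)=(h^2/\delta^2)\,O(\tau)$. Multiplying by $\tau$ yields \eqref{eq:step}.
\end{proof}

\subsection{Number of nodes}

\begin{lemma}\label{lem:lower}
Consider a sequence of invariant FOH funnels with $N\to\infty$ subintervals, $Q(0)\succeq\Qin$, and $\esssup_t\chi_t(\Sigma)\le1+o(1)$. Their clearances satisfy $\liminf N\delta^{2-1/r}\ge\kappa_r\Lambda$. If the grids are uniform, $\Lambda$ can be replaced by $\Lambda^{\mathrm u}$.
\end{lemma}

\begin{proof}
We may pass to a subsequence along which $N\varepsilon$ tends to its lower limit $a$, and assume $a<\infty$. Then $\delta\to0$. Add the multiples of $\tau$ to each grid. This leaves the funnel unchanged and ensures $h_k\le\tau$. Let $\mu_N$ put the mass $\varepsilon$ on each node. The added nodes carry the mass $O(\tau^{2r-2})\to0$. Along a subsequence, $\mu_N$ therefore converges weakly to a measure $\mu$ of mass $a$ on $[0,T]$. Let $\rho$ be the density of its absolutely continuous part, so that $\int\rho\le a$. If the original grids are uniform, then $\rho=a/T$.

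We first extract a flat funnel. Let $\bar\Sigma$, $\bar V$, and $\bar\cA$ be the step functions equal to $\Sigma_{k+1}$, $V_{k+1}$, and $\cA_{t_{k+1}}(\Sigma_{k+1})$ on $(t_k,t_{k+1}]$. Along a subsequence, $\bar\Sigma\to\Sigma^\infty$ weak-$*$ in $L^\infty$. The limit is PSD and has $\chi_t(\Sigma^\infty)\le1$, since these conditions are LMIs with continuous coefficients. By \eqref{eq:back}, the bounded functions $Q-\Qin-\int_0^t\bar\cA$ are PSD and nondecreasing. By Helly's theorem, they converge pointwise along a further subsequence. The integrals converge to $\int_0^t\cA_s(\Sigma^\infty)\,ds$, so $Q$ converges pointwise to some $Q^\infty$ with $Q^\infty c=0$.

The variation of $Q$ is $O(1)$, so the upper left block of $\bar\Sigma$ differs from $Q$ by $O(\tau)$ in $L^1$. Hence $Q^\infty$ is the upper left block of $\Sigma^\infty$, and $\Sigma^\infty$ is a flat funnel. Denote its quantities \eqref{eq:f} by $\nu^\infty$ and $V^\infty$. Then $\bar V\to V^\infty$ weak-$*$.

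Now fix $\theta>0$, a time $t<T$ with $\nu^\infty(t)>0$, and a number $0<\nu_*<\nu^\infty(t)$. Let $\cI=[t,t+b]\subset[0,T)$. By \eqref{eq:slow}, for small $b$ and large $N$, the values $\nu_k$ at nodes in $\cI$ exceed $\nu_*$ by a fixed margin. Take the trace of \eqref{eq:step} against $P_\theta$ and sum over the subintervals contained in $\cI$. The first term telescopes to $O(\tau)$, and the margin absorbs the error in the second term. Lemma~\ref{lem:chain}(a) gives
\[
\theta p_r\nu_*\sum_k\frac{h_k^2}{\varepsilon}\le\int_\cI(1+\theta^{2r}\bar V)\,ds+O(\tau).
\]
These subintervals have total length at least $b-2\tau$, and there are at most $\mu_N(\cI)/\varepsilon$ of them. By the Cauchy--Schwarz inequality, the sum is at least $(b-2\tau)^2/\mu_N(\cI)$. Since $\cI$ is closed, $\limsup\mu_N(\cI)\le\mu(\cI)$. Thus
\[
\theta p_r\nu_*\le\frac{\mu(\cI)}{b}\cdot\frac1b\int_\cI(1+\theta^{2r}V^\infty)\,ds.
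\]
Let $b\to0$ and then $\nu_*\to\nu^\infty(t)$. By Lebesgue's differentiation theorem, outside a null set that does not depend on $\theta$,
\[
\rho(t)\ge\sup_{\theta>0}\frac{\theta p_r\,\nu^\infty(t)}{1+\theta^{2r}V^\infty(t)}=\kappa_rf_{\Sigma^\infty}(t).
\]
The supremum is attained at $\theta^{-2r}=(2r-1)V^\infty(t)$ if $V^\infty(t)>0$, and is infinite otherwise. The inequality is trivial where $\nu^\infty=0$. Integration gives $a\ge\kappa_r\Lambda$. For uniform grids, $\rho=a/T$ gives $a\ge\kappa_r\Lambda^{\mathrm u}$.
\end{proof}

\section{Funnel synthesis attaining the bound}

\subsection{Regular flat funnels}

A flat funnel is \emph{regular} if it is smooth and, for all $t$, it has $\chi_t(\Sigma)<1$, $S_{zz}\succ0$, and a PD $(z,v,\zeta)$-block.

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{as:slater}, $\Lambda$ and $\Lambda^{\mathrm u}$ are finite, and both infima can be restricted to regular flat funnels.
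\end{lemma}

\begin{proof}
We work in normal coordinates, where $V=\Sigma_{vv}$. Take the flat funnel of Assumption~\ref{as:slater}. Add a small multiple of $\diag(0,e^{at}I,I)$, in the blocks $y$, $z$, $(v,\zeta)$, with $a>2\max_t\|A_{zz}\|$. The result $\Sigma^0$ is a flat funnel with four margins, for some $\gamma>0$:
\begin{gather*}
\chi_t(\Sigma^0)\le1-\gamma,\qquad S^0_{zz}\succeq\gamma I\,dt,\qquad \Sigma^0_{(z,v,\zeta)}\succeq\gamma I,\\
\Sigma^0_{zz}(t)\succeq(\Qin)_{zz}+(\gamma-O(t))I.
\end{gather*}
In particular $f_{\Sigma^0}$ is bounded, so both infima are finite. For any flat funnel $\Sigma$, the mixture $\Sigma^\alpha=(1-\alpha)\Sigma+\alpha\Sigma^0$ has these margins with $\alpha\gamma$ in place of $\gamma$. Since $\nu$ and $V$ are linear and nonnegative, $f_{\Sigma^\alpha}\le f_\Sigma+O(\alpha^{1-1/(2r)})$.

Fix $\alpha\in(0,1)$ and a smooth probability density $\varphi$ with compact support in $(0,T)$. Put
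\[
\Sigma^{\alpha,b}(t)=\int_0^T\Sigma^\alpha\bigl((1-b)t+bs\bigr)\varphi(s)\,ds .
\]
This function is smooth and has the zero pattern of Lemma~\ref{lem:pattern}. It averages $\Sigma^\alpha$ over times within $bT$ of $t$. The derivative of its $zz$-block is $1-b$ times the same average of $d\Sigma^\alpha_{zz}$. All coefficients are uniformly continuous, so for small $b$ the four margins hold with $\alpha\gamma/2$. By Lemma~\ref{lem:pattern}, $\Sigma^{\alpha,b}$ is a regular flat funnel.

As $b\to0$, it converges to $\Sigma^\alpha$ boundedly and almost everywhere, with $V\ge\alpha\gamma$. Hence $\int f_{\Sigma^{\alpha,b}}\to\int f_{\Sigma^\alpha}$. Finally, for $C\ge0$ the set $\{(\nu,V)\mid\nu\le CV^{1/(2r)}\}$ is convex. Averaging therefore gives $f_{\Sigma^{\alpha,b}}\le\esssup f_{\Sigma^\alpha}+O(b)$. Letting $b\to0$ and then $\alpha\to0$ completes the proof.
\end{proof}

\subsection{Construction of the funnel}

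\begin{lemma}\label{lem:upper}
Let $\Sigma^*$ be a regular flat funnel and $\kappa>\kappa_r$. Let $\rho>0$ be continuous with $\rho\ge\kappa f_{\Sigma^*}$. Define a grid by
\[
\int_{t_k}^{t_{k+1}}\rho\,dt=\varepsilon\coloneqq\frac1N\int_0^T\rho\,dt.
\]
For large $N$, there is an admissible FOH funnel on this grid that has piecewise linear $Y$, satisfies \eqref{eq:lmi}, and has clearance $(1+o(1))\,\varepsilon^{r/(2r-1)}$.
\end{lemma}

\begin{proof}
Let $\tau=\varepsilon^{1/(2r-1)}$ and $\delta=\tau^r$, and let $\nu$ and $V$ belong to $\Sigma^*$. Take $H$ from Lemma~\ref{lem:chain}(b), and put
\[
\vartheta(t)=\tau V(t)^{-1/(2r)},\qquad G_{ij}(t)=\delta^2\vartheta(t)^{2-i-j}H_{ij}.
\]
Then $G\succ0$, $G_{11}=\delta^2$, and $G_{r+1,r+1}=V$.

\emph{Thickening.} Define $\Sigma^\tau$ in normal coordinates as follows. Its $(z,v,\zeta)$-block is that of $\Sigma^*$, its $(y,v)$-block is $G$, and
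\[
\Sigma^\tau_{yz}=0,\qquad\Sigma^\tau_{y\zeta}=G_{yv}\Sigma^*_{v\zeta}/V.
\]
Since $\Sigma^*_{vz}=0$, the Schur complement of the $vv$-entry is block diagonal with PD blocks. So $\Sigma^\tau\succ0$. Also $Q^\tau(0)\succeq Q^*(0)\succeq\Qin$. The row $y_i$ and its first three time derivatives are $O(\tau^{r+1-i})$. Hence $\Sigma^\tau=\Sigma^*+O(\tau)$ in $C^3$.

By \eqref{eq:normal}, the slack of $\Sigma^\tau$ has the blocks
\[
S^\tau_{yy}=\cD(G)+\dot G_{yy},\qquad S^\tau_{y_iz}=O(\tau^{r+1-i}),\qquad S^\tau_{zz}=S^*_{zz}.
\]
Let $\Theta$ be diagonal, with entry $\delta\vartheta^{1/2-i}$ at $y_i$ and entries $1$ at $z$. The entry at $y_i$ has order $\tau^{r+1/2-i}$. Put $\Omega=\Theta^{-1}\Phi$. Returning to the original coordinates, we get
\begin{equation}
\Omega S^\tau\Omega^\top=\diag(\cD(H),S^*_{zz})+O(\sqrt\tau).\label{eq:slack}
\end{equation}

\emph{Error of the hold.} Differentiating $Q^*c=0$ twice gives $c^\top\ddot Q^*c=2\nu$. We have $\Theta_{11}^2=\varepsilon V^{1/(2r)}$, and the other diagonal entries of $\Theta$ have order at least $\sqrt\varepsilon/\tau$. Also $h_k/\varepsilon=1/\rho(t)+o(1)$, uniformly for $t\in[t_k,t_{k+1}]$. For such $t$,
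\[
\frac{h_k}{2}\,\Omega\ddot Q^\tau\Omega^\top=\frac{f_{\Sigma^*}(t)}{\rho(t)}\,e_1e_1^\top+o(1).
\]
Now $0\le f_{\Sigma^*}/\rho\le1/\kappa$ and $\cD(H)\succ\kappa^{-1}e_1e_1^\top$. By \eqref{eq:slack}, there is $\gamma>0$ such that, for large $N$,
\begin{equation}
S^\tau(t)\pm\frac{h_k}{2}\ddot Q^\tau(t)\succeq\gamma\varepsilon I,\qquad t\in[t_k,t_{k+1}].\label{eq:margin}
\end{equation}

\emph{Sampling.} Set $Q_k=Q^\tau(t_k)$ and $Y_k=Y^\tau(t_k)$, and interpolate linearly in the original coordinates. Taylor expansion gives
\begin{align*}
S^k_{kk}&=S^\tau(t_k)+\tfrac12h_k\ddot Q^\tau(t_k)+O(\varepsilon^2),\\
S^k_{k+1,k+1}&=S^\tau(t_{k+1})-\tfrac12h_k\ddot Q^\tau(t_{k+1})+O(\varepsilon^2).
\end{align*}
The matrix $S^k_{k,k+1}$ differs from their mean by products of two increments, which are $O(\varepsilon^2)$. By \eqref{eq:margin}, all three matrices dominate $\frac12\gamma\varepsilon I$ for large $N$. With $\lambda=\varepsilon^{-2}$, the right side of \eqref{eq:lmi} is $O(\varepsilon^2)$. So \eqref{eq:lmi} holds, and the funnel with $K=YQ^{-1}$ is invariant.

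The linear interpolant of $\Sigma^\tau$ is PD and equals $\Sigma^\tau+O(\varepsilon^2)=\Sigma^*+O(\tau)$. By a Schur complement, it dominates the matrix $\Sigma$ of the funnel. Hence $\chi_t(\Sigma)<1$ for large $N$. Last, $c^\top Qc=\delta^2+O(\varepsilon^2)$ and $\varepsilon=\delta\tau^{r-1}=o(\delta)$.
\end{proof}

\subsection{Optimal clearance}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:rel} hold.
\begin{enumerate}
\item[(a)] The optimal clearances satisfy
\[
\liminf_{N\to\infty}N\delta_N^{\,2-1/r}\ge\kappa_r\Lambda,\qquad
\liminf_{N\to\infty}N(\delta_N^{\mathrm u})^{2-1/r}\ge\kappa_r\Lambda^{\mathrm u}.
\]
Both right sides are positive if $\dot c(0)^\top\Qin\,\dot c(0)>0$.
\item[(b)] If Assumption~\ref{as:slater} also holds, both sequences converge to these right sides, which are finite. The limits do not change if the funnels must have piecewise linear $Y$ and satisfy \eqref{eq:lmi}.
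\item[(c)] The statements on uniform grids remain true if, as in \cite{KA}, $Y$ is piecewise linear and the constraints and the clearance are evaluated only at the nodes.
\end{enumerate}
\end{thm}

\begin{proof}
Since $r\ge2$, a change of $O(1/N)$ in $\delta$ changes $N^{r/(2r-1)}\delta$ by $o(1)$. Part (a) thus follows from \eqref{eq:pos} and from Lemma~\ref{lem:lower}, applied to funnels within $1/N$ of the infimum.

For (b), apply Lemma~\ref{lem:upper} with $\rho=\kappa f_{\Sigma^*}+\alpha$, where $\alpha>0$. For uniform grids, use the constant $\rho=\kappa\max_tf_{\Sigma^*}+\alpha$. The resulting funnels have $N\delta^{2-1/r}\to\int\rho$. Let $\alpha\to0$ and $\kappa\to\kappa_r$, and optimize over $\Sigma^*$ using Lemma~\ref{lem:regular}.

For (c), the upper bound is inherited from (b). For the lower bound, $YQ^{-1}Y^\top$ is jointly matrix convex, so $\Sigma(t)$ is dominated by the interpolant of its node values. Thus the node constraints give $\chi_t(\Sigma)\le1+o(1)$ uniformly. A clearance $\delta$ at the nodes gives a clearance at most $\delta+O(1/N)$ on $[0,T]$. Lemma~\ref{lem:lower} applies again.
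\end{proof}

\begin{rem}
Under both assumptions, every test that is implied by \eqref{eq:lmi} and implies \eqref{eq:dlmi} has the same limit. This includes \cite[Lemma~5]{KA}, an exact copositivity test, and an exact treatment of $A$ and $B$. The loss comes from requiring invariance, since the interpolant of a regular flat funnel has clearance $O(1/N)$ on the uniform grid.
\end{rem}

\begin{rem}
Suppose that the constraints consist of state constraints and $\|\xi\|\le\bar\xi$. Then nonlinear feedback does not lower $\delta_N$ either; compare \cite{hulin} for one input. To see this, assume that every point of the ellipsoids can be kept inside by some admissible input. Let $S_0=\dot Q-\He(AQ)$ at a time that is not a node. Tangency at the boundary point with normal $p$ gives
\[
p^\top S_0p+2\bar\xi\,\|B^\top p\|\,(p^\top Qp)^{1/2}\ge0.
\]
Hence $\bar\xi^2BB^\top+s^2S_0+s^4Q\succeq0$ for all real $s$. A matrix polynomial that is PSD on the real line equals $U(s)U(s)^\top$ for a real matrix polynomial $U$ \cite{aylward}. Write $U=U_0+sU_1+s^2U_2$. Comparing coefficients gives $U_2U_2^\top=Q$, $S_0\succeq\He(U_0U_2^\top)$, and $U_0=\bar\xi BC$ for some $\|C\|\le1$. So $Y=\bar\xi CU_2^\top$ satisfies \eqref{eq:dlmi} and $YQ^{-1}Y^\top\preceq\bar\xi^2I$. The solution $Y$ of least Frobenius norm is measurable in $t$ and defines an admissible linear feedback.
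\end{rem}

\subsection{Interpolation in a moving frame}

Admissibility and clearance do not depend on the coordinates, but the FOH does. In normal coordinates, the obstacle normal is constant.

\begin{thm}\label{thm:frame}
Under Assumptions~\ref{as:rel} and \ref{as:slater}, there is an integer $N_0$ with the following property. For every $\delta>0$, some admissible funnel has clearance at most $\delta$, and its matrices $Q$ and $Y$ in normal coordinates are piecewise linear on the uniform grid with $N_0$ subintervals. They satisfy \eqref{eq:lmi} for the system \eqref{eq:normal}.
\end{thm}

\begin{proof}
It suffices to treat small $\delta$. Take a regular flat funnel $\Sigma^*$ and a matrix $H$ from Lemma~\ref{lem:chain}(b). Add $\delta^2H$ to the $(y,v)$-block of $\Sigma^*$, and interpolate the result in normal coordinates with step $h$. Then $Q\succ0$, the entry condition holds, and the clearance is exactly $\delta$.

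The $y$-rows of \eqref{eq:normal} are constant. Together with the zero pattern of Lemma~\ref{lem:pattern}, this gives
\[
S^k_{ij}=\begin{bmatrix}\delta^2\cD(H)&O(\delta^2)\\O(\delta^2)&S^*_{zz}(t_k)+O(h)\end{bmatrix}.
\]
The matrix $E$ vanishes on the $y$-coordinates, and the $y$-columns of $Z_{ij}$ are $O(\delta^2)$. With $\lambda=h^{-2}$, the right side of \eqref{eq:lmi} is therefore at most $O(h^2)\diag(\delta^4I,I)$. Since $\cD(H)\succ0$ and $S^*_{zz}\succ0$, a Schur complement shows that \eqref{eq:lmi} holds for one fixed small $h$ and all small $\delta$. The interpolant is PSD, equals $\Sigma^*+O(h^2+\delta^2)$, and dominates the matrix of the funnel. So the constraints hold as well.
\end{proof}

\section{Examples}

\subsection{Unicycle model}

Consider Example~\ref{ex:uni} with $|\xi_1|\le a_1$, $|\xi_2|\le a_2$, and $Q\preceq Q_{\max}$. The function $\eta_*(t)=L\bigl(d(t)+(\omega/v_0)e_3\bigr)$ solves \eqref{eq:sys} with $\xi=0$. To first order, it describes a vehicle that is a distance $L>0$ ahead of schedule. Let $\Qin=\eta_*(0)\eta_*(0)^\top$, and assume that $\eta_*\eta_*^\top\prec Q_{\max}$ on $[0,T]$.

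The matrix $\diag(\eta_*\eta_*^\top,W)$ is a flat funnel for every $W\succeq0$ with $W_{ii}\le a_i^2$. The choice $W=0$ verifies Assumption~\ref{as:slater}. Every flat funnel has $\sqrt V\le\omega a_1+v_0a_2$, because $Qc_3=0$. By \eqref{eq:slow}, it also has $\nu(t)\ge\omega^2L^2-O(t)$. The choice $W=(-a_1,a_2)(-a_1,a_2)^\top$ attains the bound on $V$ and has $\nu=\omega^2L^2$ at all times. Hence
\[
\Lambda^{\mathrm u}=\frac{T\omega^2L^2}{(\omega a_1+v_0a_2)^{1/2}}.
\]
Since $\kappa_2^{2/3}=\sqrt3/2$, Theorem~\ref{thm:main} gives
\[
\delta_N^{\mathrm u}=(1+o(1))\,\frac{\sqrt3}{2}\,\frac{(T\omega^2L^2)^{2/3}}{(\omega a_1+v_0a_2)^{1/3}}\;N^{-2/3}.
\]
An adapted grid has the same order, because $0<\Lambda\le\Lambda^{\mathrm u}$. By Remark~\ref{rem:nonlinear}, the displayed value is also an asymptotic lower bound for the SDP of \cite{KA} on the nonlinear unicycle, whenever the entry contains $\eta_*(0)$.

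\subsection{Single-input systems}

Let $m=1$, let the constraints consist of state constraints and $|\xi|\le\bar\xi$, and let Assumption~\ref{as:slater} hold. Let $Q^\circ(t)$ be the image of $\Qin$ under the closed loop $\xi=-c_{r+1}^\top\eta/g$, which keeps $y=0$.

By Lemma~\ref{lem:pattern}, a flat funnel has the form $\diag(0,\Sigma_{zz},V)$ with $\dot\Sigma_{zz}\succeq\He(A_{zz}\Sigma_{zz})$. Hence $Q\succeq Q^\circ$. The identity $g\xi=v-c_{r+1}^\top\eta$ gives $g^2W=V+c_{r+1}^\top Qc_{r+1}$. So $f_\Sigma$ is minimized at all times by $Q=Q^\circ$ and $W=\bar\xi^2$, where it equals
\[
f^\circ=\frac{\dot c^\top Q^\circ\dot c}{\bigl(g^2\bar\xi^2-c_{r+1}^\top Q^\circ c_{r+1}\bigr)^{1/(2r)}}.
\]
Therefore $\Lambda=\int_0^Tf^\circ dt$ and $\Lambda^{\mathrm u}=T\max_tf^\circ$.

For a concrete case, take $\dot y=Jy+e_r\xi$ and $\dot z=0$, with the entry $y=0$, $|z|\le L$, and an inactive state bound. Let $\eta$ be obtained by rotating the $(y_1,z)$-plane through the angle $\omega t$. Then $\Lambda=\Lambda^{\mathrm u}=T\omega^2L^2\bar\xi^{-1/r}$, so the exponent $r/(2r-1)$ occurs for every $r\ge2$.

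\section{Conclusion}

This paper gives an asymptotic lower bound on the clearance of FOH funnels near a curved obstacle of relative degree $r\ge2$. Under the entry condition in \eqref{eq:pos}, the clearance decays no faster than $N^{-r/(2r-1)}$, and this bound covers the SDP of \cite{KA} for nonlinear systems. For linear disturbance-free systems with a strictly feasible flat funnel, the leading constant is exact and the simplest LMI test attains it. For those systems, a stronger copositivity condition gains nothing at leading order, whereas a moving frame makes the number of nodes independent of the clearance. Matching upper bounds for a fixed nonlinearity or disturbance, relative degree one, and holds of higher order are left for future work.

\end{document}
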